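# Rigidity of Interaction Delays in Generic Chaotic Feedback Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for measuring interaction delays are routinely tested on deterministic chaos. We ask whether such data determine the delay at all when the equations and their dimension are unknown. For one-way coupling from an autonomous finite-dimensional source they do not. We prove that feedback changes the answer. Consider a delay-coupled ring of nodes of dimension at least three, each transmitting the one coordinate that is recorded. For a residual set of C^∞ node dynamics, the following holds on every bounded trajectory that accumulates on a transverse homoclinic orbit of a hyperbolic periodic orbit. A finite list of delayed signals can generate a given channel if and only if one of its lags is the total delay of a path from the corresponding node to that channel. The generating model may be any finite-dimensional C^∞ system whose state depends Hölder-continuously on the past. If the state of the ring is reconstructible from the recordings, these therefore determine the wiring and every delay. It also follows that no channel has an autonomous model in this class. The results concern identifiability and give no rate of estimation.

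## Introduction

Signals in brains, lasers and regulatory circuits need time to travel, and the function of such networks often depends on how much. These travel times must usually be inferred from recordings, with no reliable model of the nodes. Before choosing an estimator, one would like to know whether two systems with different delays can produce exactly the same recordings.

### Transfer Entropy, State Space Reconstruction, and Deterministic Dynamics

Wibral and colleagues [1] proposed to scan a lagged version of transfer entropy [2] and locate its maximum. Under a Markov assumption, they proved that no lag scores higher than the true one. Most of their test cases are deterministic: Lorenz systems with mutual coupling, with self-feedback, or in a ring. For such systems the theorem need not single out a lag. Its inequality is not strict, and once the reconstructed past of the target determines its future, as state space reconstruction [3] intends, transfer entropy vanishes at every lag.

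Coufal and colleagues [4] compared this approach with convergent cross mapping on coupled dynamical systems. They found neither generally reliable, and described nonparametric detection of coupling delays as unsolved. The identifiability results known to us rely on a prescribed form of the equations [5,6] or on noise that drives the system [7,8].

Here we treat deterministic systems without either aid. The difficulty is that a rival model may use arbitrarily many hidden variables to imitate a delay. We show that this always succeeds for a one-way pair, and that it generically fails for a chaotic feedback ring.

## Results

### Rings, Receivers, and Wiener's Principle

Fix M ≥ 1 nodes, indexed modulo M, with dimensions n_i ≥ 3 and delays δ_i > 0. Node i has state ξ_i = (x_i, η_i) ∈ ℝ × ℝ^{n_i−1}. The signal x_i is recorded and transmitted, and η_i is hidden:

$$\dot\xi_i(t)=F_i\big(\xi_i(t),\,x_{i-1}(t-\delta_i)\big).\tag{1}$$

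The case M = 1 is self-feedback, and M = 2 is mutual coupling. The loop time is τ = Σδ_i. The path delay from j to i is d_{ji} = δ_{j+1} + … + δ_i ∈ (0, τ], with d_{ii} = τ.

Let 𝓕 be the space of all C^∞ tuples F = (F_i), with the topology of locally uniform convergence of all derivatives. A subset is *residual* if it contains a countable intersection of dense open sets.

A *trajectory* is a bounded solution on ℝ. We call it *chaotic* if some locally uniform limit of its time shifts is a transverse homoclinic orbit of a nonconstant hyperbolic periodic orbit. A dense orbit of an attractor containing a horseshoe is an example. We compare pasts by

$$\operatorname{dist}_\xi(t,t')=\sup_{r\ge0}e^{-r}|\xi(t-r)-\xi(t'-r)|.$$

In a deterministic setting, Wiener's question becomes whether the delayed sources, together with a state of the target, leave anything unexplained.

**Definition.** A list (j_1,u_1), …, (j_k,u_k), with k ≥ 0 and lags u_l > 0, *explains* x_i if there are a dimension m, C^∞ maps G and H, and a function z: ℝ → ℝ^m such that

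$$\dot z(t)=G\big(z(t),x_{j_1}(t-u_1),\dots,x_{j_k}(t-u_k)\big),\qquad x_i(t)=H(z(t)),\tag{2}$$

and, for some C and θ ∈ (0,1] and all t, t′,

$$|z(t)-z(t')|\le C\operatorname{dist}_\xi(t,t')^{\theta}.\tag{3}$$

We call (G,H,z) a *receiver*. Its dimension is unrestricted. Condition (3) admits delay vectors, derivative coordinates, exponentially stable filters, and the true hidden states.

### A Theorem on the Identifiability of Delays in a Feedback Ring

**Theorem 1.** *Fix M ≥ 1, n_i ≥ 3 and δ_i > 0. There is a residual set 𝓖 ⊂ 𝓕 with the following property. For every F ∈ 𝓖, every chaotic trajectory and every node i, a finite list explains x_i if and only if*

$$u_l\in\{d_{j_li},\ d_{j_li}+\tau,\ d_{j_li}+2\tau,\dots\}\quad\text{for at least one }l.\tag{4}$$

In the following corollaries, F ∈ 𝓖 and the trajectory is chaotic. Define dist_x like dist_ξ, using only the recorded signals. The state is *reconstructible* if |ξ(t) − ξ(t′)| ≤ C dist_x(t,t′)^θ for some C and θ ∈ (0,1].

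**Corollary 1.** *If the state is reconstructible, the recorded signals determine the order of the nodes and all delays:*

$$d_{ji}=\min\{u>0:\ (j,u)\text{ explains }x_i\},$$

*and the predecessor of i is the node j with the smallest d_{ji}.*

Indeed, in this case dist_x ≤ dist_ξ ≤ C dist_x^θ. We may therefore use dist_x in (3), and the definition then refers to the recordings alone.

**Corollary 2.** *No x_i is the output of an autonomous finite-dimensional C^∞ system whose state satisfies (3).*

This is the case k = 0.

**Corollary 3.** *Fix ε > 0, m, k, C, θ, a bound on |z|, and bounded subsets of C^∞ containing G and H. Require each u_l to lie in [ε, 1/ε], at distance at least ε from its progression in (4). Then there are L < ∞ and ε′ > 0 such that every z satisfying the differential equation in (2) and the bound (3) on [−L,L] has |x_i − H(z)| > ε′ somewhere on [−L,L].*

Otherwise, letting L → ∞ and ε′ → 0, the Arzelà–Ascoli theorem would give an exact receiver that violates (4). Within any such class of models, a finite record therefore refutes the wrong delays by a positive margin.

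The idea behind the theorem is as follows. A chaotic trajectory repeatedly approaches a periodic orbit, and each approach is a superposition of decaying modes. A delayed loop has so many modes that infinitely many of them are not nonlinear products of slower ones. A receiver must process these linearly. They act as test signals generated by the ring itself, and no finite-dimensional linear system can shift all of them by a wrong delay.

### Proof of Theorem 1

**Outline.** Lemma 1 extracts linear modes from a homoclinic orbit, and Lemma 2 shows that they are generically present. Lemma 3 supplies a dense set of rings with convenient linearizations. For these rings, Lemma 4 excludes wrong lags. A Baire argument concludes. Lemmas 1–3 are proved in the Methods section.

**Sufficiency.** Suppose u_l satisfies (4). Follow the ring backwards from i for a total delay u_l, and collect the states passed on the way:

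z(t) = (ξ_i(t), ξ_{i−1}(t − δ_i), …).

By (1) this is a receiver whose only input is x_{j_l}(t − u_l).

**Branches.** We use the standard theory of delay equations on the space of continuous histories on [−τ,0] [9,10]. Near a bounded orbit, time-t maps are C^∞. Hyperbolic periodic orbits, their local invariant manifolds, and transverse homoclinic orbits have locally unique continuations in F. The orbits are C^1 along finite-dimensional families.

By separability, countably many continuations cover all transverse homoclinic orbits of all F. It thus suffices to show that the exceptional F form a meagre set on one such *branch*, defined on an open set O ⊂ 𝓕.

Write γ for the periodic orbit, P for its least period, and h for the homoclinic orbit. Choose the time origin of h so that h(t) − γ(t) → 0 exponentially as t → +∞. Shrinking O, fix an integer multiple T of P with T > τ. The variational equation along γ is

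$$\dot v_i(t)=A_i(t)v_i(t)+b_i(t)\,w_{i-1}(t-\delta_i).\tag{5}$$

Here w_i is the first coordinate of v_i. We write β_i for the first coordinate of b_i.

The time-T operator U of (5) is compact and norm-continuous in F. Its nonzero eigenvalues μ are the *multipliers*. Its eigenvectors give *Floquet solutions*, with v(t+T) = μv(t). A multiplier is *stable* if |μ| < 1. Let S be the multiplicative semigroup generated by the stable multipliers, and let S² be the set of products of two or more of them. Both sets accumulate only at 0.

**Modes of a transient.** For a sequence (e_n), put ê(ζ) = Σ_{n≥0} e_n ζ^{−n−1}.

**Lemma 1.** *Let Φ be a C^∞ map of a Banach space with fixed point 0. Suppose U = Φ′(0) has a compact power, and define S² from U as above. If e_n = Φ^n(e_0) tends to 0 exponentially, then ê continues meromorphically to ℂ ∖ (S² ∪ {0}).*

*At a pole μ in this set, the leading Laurent coefficient is an eigenvector of U with eigenvalue μ. It is annihilated by Ψ′(0) for every C^∞ function Ψ that vanishes at e_n for all large n.*

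For the ring, let e_n be the history of h − γ at time nT. Call an open disc Δ *isolating* if its closure lies in {0 < |ζ| < 1} ∖ S², its boundary contains no multiplier, and its interior contains at least one.

**Lemma 2.** *For F in a residual set 𝓔 ⊂ O, the function ê has a pole in every isolating disc with rational centre and radius.*

**Special rings.** Call F ∈ O *special* if it has the following four properties.

- **(S1)** The coefficients of (5) are real-analytic, and no β_i vanishes identically.
- **(S2)** P ∈ ωℤ, where ω = τ/p and p > M is prime. We put s = T/ω, so that sτ = pT.
- **(S3)** For each i, every period of the function N_i(t) = ∏_{r=0}^{s−1} ∏_{j=1}^{M} β_j(t − d_{ji} − rτ) lies in ωℤ.
- **(S4)** The number of distinct multipliers of modulus at least e^{−R} is not bounded by any polynomial in R.

**Lemma 3.** *Special rings are dense in O.*

**Independence of delayed modes.** The next lemma is the core of the proof.

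**Lemma 4.** *Let F be special, and let 𝒲 be an infinite set of Floquet solutions with distinct multipliers. Suppose u_l ∉ d_{j_l i} + τℤ for all l. Then for each m there is a time t at which no relation*

$$\sum_{r=0}^m\alpha_r\,w_i^{(r)}(t)=\sum_{l=1}^k\sum_{r=0}^m\alpha_{lr}\,w_{j_l}^{(r)}(t-u_l),\qquad(\alpha_0,\dots,\alpha_m)\ne0,\tag{6}$$

*holds with the same coefficients for all members of 𝒲.*

*Proof.* Since sτ = pT, the finitely many functions v_j(t − d_{ji} − rτ), 0 ≤ r < s, of a Floquet solution satisfy a closed linear ordinary differential system. Its coefficients are analytic, so Floquet solutions are analytic.

Let K be the fraction field of the complex-valued T-periodic analytic functions on ℝ. The ring K[∂] of differential operators has a skew field of fractions 𝔻 [11], contained in the formal series K((∂^{−1})). Each nonzero element has an integer order and a leading coefficient in K. Under products, orders add and leading coefficients multiply.

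Consider families of functions indexed by 𝒲, where the member with multiplier e^{λT} belongs to e^{λt}K. They form a K[∂]-module. Let V be the 𝔻-vector space obtained from it by extending scalars. A family becomes zero in V exactly when one nonzero differential operator kills all its members. The delay σ_a g = g(· − a) acts on V and satisfies σ_a(Qg) = Q^a σ_a g, where Q^a is Q with its coefficients delayed by a.

*Step 1: the true relations.* Regard each coordinate of v, as v ranges over 𝒲, as an element of V. The matrix ∂ − A_i is invertible over K((∂^{−1})) by a geometric series, hence also over 𝔻. Equation (5) gives

$$v_i=(\partial-A_i)^{-1}b_i\,\sigma_{\delta_i}w_{i-1},\qquad w_i=(\beta_i\partial^{-1}+\text{lower order})\,\sigma_{\delta_i}w_{i-1}.\tag{7}$$

Put w = w_i. If w were zero in V, all coordinates would be zero by (7). Then 𝒲 would span a finite-dimensional space, which is impossible for distinct multipliers. So w ≠ 0.

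Going round the ring, we find that σ_{d_{ji}}w_j is a nonzero 𝔻-multiple of w, and that

$$\sigma_\tau w=Bw,\qquad\sigma_{s\tau}w=Ew.$$

Here B has order M, and E has leading coefficient 1/N_i.

*Step 2: a false relation.* Suppose a relation (6) holds at every t. Form the matrix with rows indexed by 𝒲 whose columns are the derivatives occurring in (6). Multiplying each row by e^{−λt} makes the entries periodic and analytic.

Evaluate at a time where a maximal nonzero minor does not vanish. If the m+1 target columns were independent over K modulo the source columns, they would be so at this time, contrary to (6). Thus (6) holds with coefficients in K. By Step 1,

$$w=\sum_l Q_l\,\sigma_{a_l}w,\qquad Q_l\in\mathbb D,\quad a_l=u_l-d_{j_li}\notin\tau\mathbb Z.\tag{8}$$

Take such a relation with the fewest terms. Then the σ_{a_l}w are independent and every Q_l is nonzero.

*Step 3: the shifts lie in ωℤ.* The map σ_{sτ} is 𝔻-linear, because sτ is a multiple of T. Applying it to (8) and comparing coefficients gives EQ_l = Q_lE^{a_l}. Comparing leading coefficients gives N_i(t − a_l) = N_i(t). By (S3), a_l ∈ ωℤ.

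*Step 4: a divisibility obstruction.* Let V_1 be the span of the vectors σ_{rω}w, r ∈ ℤ. Since σ_τw = Bw, those with 0 ≤ r < p suffice. By (8), r = 0 can be omitted. So d = dim V_1 satisfies 1 ≤ d < p.

Choose a basis among these vectors, and write it as a column **e**. Then σ_ω**e** = Z**e** for some Z ∈ GL_d(𝔻). Applying σ_ω a total of p times gives

$$Z^{(p-1)\omega}\cdots Z^{\omega}Z=\operatorname{diag}(B^{r_1\omega},\dots,B^{r_d\omega}).$$

The order of the Dieudonné determinant [12] is a homomorphism deg: GL_d(𝔻) → ℤ. It is unchanged by delaying coefficients, and on diagonal matrices it is the sum of the orders. Hence p·deg Z = dM. This is impossible, because the prime p exceeds both d and M. ∎

**From special rings to generic rings.** Suppose a list violating (4) explains x_i along a trajectory whose shifts converge to h. By (3), the same shifts of z converge to a receiver state along h that satisfies (2) and (3). Since dist_h(t, t+T) decays exponentially, this state converges exponentially to a T-periodic solution.

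Linearize the receiver along that solution:

$$\dot y=A(t)y+\sum_l a_l(t)\,w_{j_l}(t-u_l),\qquad w_i=c(t)y.\tag{9}$$

Differentiate the second equation up to m times. This gives m+1 row vectors multiplying y ∈ ℂ^m, and they are linearly dependent. So at each t all solutions of (9) satisfy one relation (6), with |(α_r)| = 1 and with the α_{lr} bounded uniformly in t.

For an integer Λ, let 𝓑_Λ be the set of F ∈ O that have such a receiver along h with the following bounds:

- m, k, the lags u_l and the |α_{lr}| are at most Λ;
- each u_l is at distance at least 1/Λ from d_{j_l i} + τℤ;
- the stable multipliers of ẏ = A(t)y have moduli in [1/Λ, 1 − 1/Λ].

Every exceptional F lies in some 𝓑_Λ. We show that no special ring is a limit of points of 𝓑_Λ ∩ 𝓔. By Lemmas 2 and 3, the exceptional set is then meagre.

Suppose F^q ∈ 𝓑_Λ ∩ 𝓔 converges to a special F. Along a subsequence, i, m, k and the j_l are constant, and the lags and the stable receiver multipliers converge. Call the limiting receiver multipliers ν.

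Let S_* be the semigroup generated by the ν and the stable multipliers of F. Each of its elements is a product of elements of S_* ∖ S_*². If there were finitely many of these, S_* would have only polynomially many elements of modulus at least e^{−R}, contrary to (S4). So infinitely many stable multipliers μ of F lie outside S_*² and differ from every ν.

Fix such a μ. Choose a rational disc Δ ∋ μ whose closure lies in the punctured unit disc and contains no other point of S_*. For large q, the closure of Δ contains no receiver multiplier. It also contains no product of two or more stable multipliers of ring and receiver. Indeed, such products have boundedly many factors, each bounded away from 0, and would converge to a point of S_*². By continuity of the spectrum, Δ is isolating for F^q. Lemma 2 therefore gives a pole μ_q ∈ Δ.

Apply Lemma 1 to the time-T map of ring and receiver together, with histories lengthened to cover the u_l. Its multipliers are those of the ring and of the receiver, and its transform has a pole at μ_q. For each t ≥ 0, take Ψ = x_i(t) − H(z(t)), regarded as a function of the initial state. We obtain a Floquet solution satisfying (5) and (9). Its ring component is nonzero, because μ_q is not a receiver multiplier.

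Normalize this component. By compactness of U, a subsequence converges to a Floquet solution of F with multiplier μ. By (5), the convergence is locally uniform in all derivatives. A diagonal subsequence does this for every μ at once.

At each t, the coefficients of (6) are bounded and do not depend on μ. Passing to the limit, we obtain a relation (6) at every t for infinitely many Floquet solutions of F. This contradicts Lemma 4 and proves Theorem 1. ∎

**Remarks.** (a) The Lorenz loops of [1] have the form (1). Their two hidden coordinates form a contracting system when driven by the recorded one [13]. The state is therefore reconstructible, and on bounded sets this survives small perturbations.

(b) The hypotheses of chaos and reconstructibility are met on a nonempty open set of rings. Take one classical Lorenz node, whose attractor contains horseshoes [14], and let the other nodes be Lorenz systems resting at a sink. Begin with zero coupling and perturb.

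(c) Condition (3) cannot simply be deleted. Along h, each x_i is a C^∞ function of the phase t mod P and the slow clock arctan t. These two variables solve an autonomous system.

### Inability of Any Method to Recover a One-Way Delay

**Proposition 1.** *Let M = 2, and let F_1 be independent of its input. On every trajectory, every list explains x_2.*

*Proof.* The state z(t) = (ξ_1(t − δ_2), ξ_2(t)) solves an autonomous equation and satisfies (3). ∎

Insisting that the receiver use its input does not help. Suppose the source has a smooth observer, as the Lorenz system does [13]. Drive the observer with x_1(t − u), so that it converges to ξ_1(t − u). Apply the source flow for the time u − δ_2, and pass the first coordinate to F_2. This rebuilds the true input from any lag u. The observation is elementary and related to anticipating synchronization [15].

## Discussion

### Relation to Transfer Entropy and Delay Fingerprints

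Theorem 1 and Proposition 1 separate two situations that look alike in simulations. With an autonomous finite-dimensional source, an estimate of the delay must rely on some restriction of the target, such as its dimension. In a generic chaotic ring with reconstructible state, the delay is a property of the signals themselves. Bidirectional coupling, often regarded as the harder case, is what makes identification possible.

Wibral and colleagues observed side peaks of transfer entropy spaced by a feedback delay, and they used additivity of delays to validate their method on neural data [1]. Both have exact counterparts in rings. The explaining lags are spaced by τ, and the smallest ones add along the ring. We do not claim that transfer entropy peaks at these lags.

### Relation to Earlier Identifiability and Embedding Results

Spectral methods identify the parameters of linear delay equations [5]. Noncommutative algebra has been used to decide identifiability of delays in given nonlinear models [6]. Searching for the lag at which a low-dimensional relation appears is an established numerical technique [16]. Theorem 1 allows both the form and the dimension of the rival model to be arbitrary, and it uses no external excitation.

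Attractors of infinite-dimensional systems can be embedded topologically by delay vectors [17]. Particular parabolic equations are known to lack regular finite-dimensional reductions [18]. Corollary 2 shows that, at the C^∞ level, this failure is generic for chaotic rings.

### Limitations

The theorem is generic in Baire's sense. It does not certify any particular equation, including the Lorenz rings of [1]. It covers rings, not general networks, and it requires the transmitted signal to be the recorded one. Corollary 3 gives no bound on L or ε′. The proof uses derivatives of all orders, and we do not claim the result for C^k receivers. For related equations, additional dimensions can buy any finite smoothness [19].

### Conclusion

In a generic chaotic feedback ring, no finite number of hidden variables and wrong lags allows a smooth receiver to replace a true path delay. For a one-way pair, hidden variables can replace the delay entirely.

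## Methods

### Extraction of Modes

**Proof of Lemma 1.** We use Carleman's device of treating monomials as new variables. The orbit eventually lies in the local strong stable manifold W. This manifold is C^∞ and tangent to the spectral subspace for |ζ| < 1. Dropping finitely many terms does not affect the assertions, so assume e_0 ∈ W.

In a chart y of W, with a suitable norm, Φ is a contraction f with constant ϱ < 1. Fix J, and put Y(y) = (y^{⊗2}, …, y^{⊗J}), using projective tensor products. Taylor's formula gives

$$Y(f(y))=\mathbf U\,Y(y)+\rho(y),\qquad\rho=O(|y|^{J+1}),\quad\rho'=O(|y|^J).$$

The operator **U** is block triangular, and its diagonal blocks are tensor powers of f′(0). Each block is a product of at least two commuting operators whose spectra lie in that of f′(0). So the spectrum of **U** lies in S² ∪ {0}. Along the orbit,

$$\hat Y(\zeta)=(\zeta-\mathbf U)^{-1}\Big(Y(y_0)+\sum_{n\ge0}\rho(y_n)\zeta^{-n-1}\Big),\tag{10}$$

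which is holomorphic for |ζ| > ϱ^{J+1} outside S².

A smooth function on W that is O(|y|²) equals a bounded linear function of Y plus O(|y|^{J+1}). Since J is arbitrary, its transform along the orbit is holomorphic outside S² ∪ {0}.

Apply this to Q = Φ − U and to Ψ − Ψ′(0). It follows that both Ψ′(0)ê and

$$(\zeta-U)\hat e=e_0+\hat Q\tag{11}$$

are holomorphic there. The resolvent of U is meromorphic away from 0, so ê is meromorphic there. Comparing leading Laurent coefficients proves both assertions. ∎

**Amplitudes.** For an isolating disc Δ, define

$$a_\Delta(e_0)=\frac1{2\pi i}\oint_{\partial\Delta}\hat e\,d\zeta.$$

For large J, the series in (10) and its derivative in y_0 converge uniformly on ∂Δ. Hence a_Δ is C^1 near 0 in W and depends continuously on F.

Let π_Δ be the spectral projection of U for Δ. By (11), a_Δ takes values in the range of π_Δ, where U is invertible, and

$$a_\Delta(e)=\pi_\Delta e+O(|e|^2),\qquad a_\Delta(\Phi(e))=U\,a_\Delta(e).\tag{12}$$

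### Perturbations That Preserve the Ring Structure

Along a solution, put c_i(t) = (ξ_i(t), x_{i−1}(t − δ_i)). A perturbation F + εφ acts through the forcing g_i = φ_i∘c_i. Write 𝓛_γ and 𝓛_h for the variational operators along γ and h. The implicit function theorem that continues these orbits gives the following first variations.

- **(V1)** Compare periodic orbits after rescaling time to a common period. Their variation v and the variation P′ of the period are the unique periodic solution of 𝓛_γv = g + P′χ under a phase condition. Here χ is a fixed continuous function. By variation of constants, ‖v‖_∞ + |P′| ≤ C‖g‖_{L¹}.
- **(V2)** Suppose each φ_i vanishes near c_i^γ. The variation of h is then the unique solution of 𝓛_hv = g that is bounded at −∞ and tends to 0 at +∞. For g supported in a fixed interval, v is bounded on each bounded interval by a multiple of ‖g‖_{L¹}.

Call F *tame* if it is polynomial and F_i(ξ, ·) is nonconstant for every i and ξ. Tame rings are dense: approximate by polynomials and add a small multiple of a high power of the input.

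Bounded solutions on ℝ of polynomial equations with constant delays are analytic [20]. The use of analyticity to control self-intersections follows Mallet-Paret [21].

**Lemma 5.** *Let F be tame.*

*(a) If c_i^γ is nonconstant, the forcings φ_i∘c_i^γ are L¹-dense among the functions that share its periods.*

*(b) If c_i^h is not periodic, every integrable function on a bounded interval is an L¹-limit of forcings φ_i∘c_i^h supported in that interval, with φ_i vanishing near c_i^γ.*

*Proof.* By tameness, ξ_i is nonconstant whenever c_i is. So the zeros of ξ̇_i are isolated.

Suppose c_i(t_0) = c̃_i(t_1), where c̃_i belongs to the same orbit or to γ, and suppose ξ̇_i(t_0) ≠ 0. By (1), the two state velocities agree. Matching a state coordinate with nonzero velocity confines all nearby coincidences to an analytic graph t′ = ψ(t).

If the coincidence is not isolated, the whole graph consists of coincidences. Equality of the velocities then gives ψ′ = 1. By analyticity, c_i(t) = c̃_i(t + t_1 − t_0) for all t. In case (a), this means that t_1 − t_0 is a period. In case (b), it is possible only for the same orbit with t_1 = t_0.

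Thus, for all but countably many t_0, the curve is immersed at t_0 and visits c_i(t_0) only once, per period in case (a). In case (b) this point also lies off c_i^γ, which is the limit set of c_i^h. A small neighbourhood of the point therefore meets the curve in a single embedded arc, on which φ_i can be prescribed freely. Sums of such forcings are L¹-dense. ∎

**Lemma 6.** *On a dense open subset of O, the following hold for every i: ξ_i^γ embeds ℝ/Pℤ, the velocity η̇_i^γ never vanishes, and c_i^h is not periodic.*

*Proof.* We work inside an arbitrary open subset of O.

*Periods.* Let Γ_i be the group of shifts of ℝ/Pℤ that preserve x_i^γ. Its cardinality, possibly infinite, is upper semicontinuous in F. Pass to an open set where all these cardinalities are constant, and take a tame F in it.

Suppose the symmetry group Γ′ of c_i^γ is smaller than Γ_i. By Lemma 5(a), we can force x_i with an approximation to a Γ′-invariant train of pulses of unit mass and width ε. By (V1), the variation of x_i changes by 1 + O(ε) across a pulse. It changes by O(ε) across a translate of that pulse by an element of Γ_i ∖ Γ′. So the variation is not Γ_i-invariant, contradicting the constancy of Γ_i.

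Hence Γ_i preserves both ξ_i and x_{i−1}. Going round the ring, all Γ_i coincide and preserve γ, so they are trivial.

*Embedding.* By Lemma 5(a), the forcings are now L¹-dense among all P-periodic functions.

A narrow bump φ_i at c_i(t) has arbitrarily small forcing in L¹, while its value at c_i(t) is arbitrary. By (V1), the map (F,t) ↦ η̇_i(t) is therefore a submersion. By compactness of the circle, finitely many perturbations suffice for all t. The zero set has codimension n_i − 1 ≥ 2, so almost all small parameter values avoid it. Then ξ_i^γ is an immersion, and is injective on all sufficiently short intervals.

Take again a nearby tame F. Approximating g = 𝓛_γv_0 shows that every smooth periodic v_0 is a uniform limit of variations, up to a multiple of γ̇. So (F,t,t′) ↦ ξ_i(t) − ξ_i(t′) is a submersion for t ≠ t′. Its zero set has codimension n_i ≥ 3. The same argument, on the compact set of pairs away from the diagonal, removes all double points.

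*The homoclinic orbit.* The set I of nodes with x_i^h ≡ x_i^γ can only shrink under small perturbations. Pass to an open set where it is constant, and take a tame F there.

If I is nonempty, some i ∈ I has c_i^h ≢ c_i^γ. Otherwise, going round the ring would give h = γ. This c_i^h is not periodic, since it is asymptotic to c_i^γ without being equal to it. By Lemma 5(b) and (V2), a narrow pulse then changes x_i^h and leaves γ fixed. This contradicts the constancy of I. So I is empty, and no c_i^h is periodic.

The embedding properties and the emptiness of I are open conditions. ∎

### Excitation of Modes

**Proof of Lemma 2.** For a fixed rational disc Δ, the set O_Δ where it is isolating is open. By (12), the condition a_Δ(e_n) ≠ 0 does not depend on the large index n. It is open in O_Δ and implies a pole in Δ. It remains to show that it is dense in O_Δ.

Take a tame F ∈ O_Δ as in Lemma 6. By (12), for large n_1 some tangent vector of W at e_{n_1} is not annihilated by a_Δ′. Let v^0 be the decaying solution of the variational equation that starts from this vector.

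Multiply v^0 by a smooth cutoff that is 0 before time n_1T + 1 and 1 after time n_1T + 2. The product v solves 𝓛_hv = g with g continuous and compactly supported. By (12), a_Δ′ does not annihilate the history of v at a fixed time n_2T beyond the support of g.

By Lemma 5(b) and (V2), the same is true for the variation produced by some perturbation φ that vanishes near the curves c_i^γ. By (12), it remains true at all later times nT. This perturbation leaves γ unchanged, and it leaves W and a_Δ unchanged near γ.

So for large n, a_Δ(e_n) has nonzero derivative along F + εφ. It is therefore nonzero for small ε ≠ 0. Intersecting over the countably many discs gives 𝓔. ∎

### Construction of Special Rings

For a compact set Σ ⊂ ℂ, let diam_q Σ be the largest geometric mean of the pairwise distances among q points of Σ. We use Słodkowski's theorem [22]: *if κ ↦ U_κ is a holomorphic family of bounded operators, then log diam_q(spec U_κ) is subharmonic in κ.*

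**Proof of Lemma 3.** Start from a ring as in Lemma 6. The curves c_i^γ are embedded. Using tubular neighbourhoods, we can prescribe F_i and its first derivative along them, subject only to the chain rule.

Consequently, take any periodic curve C^∞-close to γ, and any coefficients of the same period close to (A_i, b_i) for which the velocity of that curve solves (5). They are the periodic orbit and the variational equation of a ring close to F.

*Properties (S1)–(S3).* Replace γ by a trigonometric polynomial whose period lies in (τ/p)ℤ, for a large prime p. Replace A_i and b_i by trigonometric polynomials with β_i ≢ 0.

Multiply β_1 by exp(ε cos(2πt/ω)). This adds a translate of sε cos(2πt/ω) to each log|N_i|. For all but finitely many ε, the Fourier coefficient of each log|N_i| at frequency 2π/ω is then nonzero. This gives (S3).

Finally, let ρ_i be the small residual of γ̇ in (5), and add ρ_i ξ̇_i^⊤/|ξ̇_i|² to A_i. The coefficients remain analytic, and γ̇ solves (5) again.

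*A reference equation.* Write v_i = (w_i, y_i), and consider

$$\dot w_i=w_{i-1}(t-\delta_i)+\big(\ddot x_i(t)-\dot x_{i-1}(t-\delta_i)\big)\frac{\dot\eta_i^{\top}y_i}{|\dot\eta_i|^2},\qquad\dot y_i=\ddot\eta_i\,\frac{\dot\eta_i^{\top}y_i}{|\dot\eta_i|^2}.\tag{13}$$

Its coefficients are analytic, and γ̇ solves it. Hence there is a φ, vanishing on the curves c_i^γ, such that F + φ has variational equation (13). Let U_κ be the time-T operator along γ for F + κφ. It extends to an entire function of κ.

Solutions of (13) with y = 0 show that e^{λT} is an eigenvalue of U_1 whenever λ^M = e^{−λτ}. For large integers r, the equation τλ + M Log λ = 2πir has a solution λ_r, and λ_{r+1} − λ_r → 2πi/τ. Also |e^{λ_rT}| = |λ_r|^{−MT/τ}. So for large q there are q multipliers at mutual distances at least q^{−C}.

Put ℓ_q(κ) = log diam_q(spec U_κ). We have shown that ℓ_q(1) ≥ −C log q. Moreover ℓ_q ≤ C_0 on |κ| ≤ 2, with C_0 independent of q.

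*Property (S4).* Let ε > 0 be small, and let 𝔪 be the harmonic measure at the point 1 of the slit disc {|κ| < 2} ∖ [−ε,ε]. It gives positive mass to the slit. By subharmonicity,

$$\int_{[-\varepsilon,\varepsilon]}(C_0-\ell_q)\,d\mathfrak m\le C_0+C\log q.$$

By Fatou's lemma, some real κ ∈ [−ε,ε] satisfies ℓ_q(κ) ≥ −C′ log q for infinitely many q.

Suppose U_κ had only O(R^a) distinct multipliers of modulus at least e^{−R}. Among any q distinct points of its spectrum, at least half would then have modulus below exp(−cq^{1/a}). This gives ℓ_q(κ) ≤ C″ − c′q^{1/a}, a contradiction. So F + κφ satisfies (S4).

Properties (S1) and (S2) persist for small κ, and so does (S3). Indeed, a period of N_i outside ωℤ has a multiple at distance at least ω/3 from ωℤ. Reducing modulo T and letting κ → 0 would give such a period at κ = 0. Thus F + κφ is special, and it can be taken arbitrarily close to the original ring. ∎
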